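\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\def\Tr{\mathrm{Tr}\,}
\def\supp{\mathrm{supp}\,}
\def\Diag{\mathrm{Diag}}
\def\<{\langle}
\def\>{\rangle}
\def\ot{\otimes}
\def\eps{\varepsilon}
\def\bE{\mathbb{E}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\LARGE\bf Classical bounds for the Holevo quantity}\bigskip
\centerline{\LARGE\bf of binary codes and a limit relation for entropy}
\bigskip\bigskip

\begin{quote}
{\bf Abstract:} Csisz\'ar, Hiai and Petz bounded the Holevo quantity of a binary
code by its cost times the relative entropy of the two output states. We bound it,
for every code of every length, by the mutual information of the same code on a
classical memoryless channel. For arbitrary density matrices, the Z-channel with
the same capacity per unit cost has this property. If the outputs are qubit states,
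or if one of them is pure, the classical channel can be chosen so that nothing is
lost for a single letter, at any input distribution. The first bound leads to a
necessary and sufficient condition on a sequence of codes for the
Csisz\'ar--Hiai--Petz limit relation to hold for all pairs of density matrices
with finite relative entropy.
\end{quote}

\section{Introduction}

Let $\rho$ and $\sigma$ be density matrices, the two outputs of a classical-quantum
channel $W=(\rho,\sigma)$. We identify a codeword of length $n$ with a set
$x\subset\{1,\dots,n\}$. Its output $\rho_x$ is the tensor product with $\sigma$ at
the positions in $x$ and $\rho$ elsewhere. For a probability distribution $\mu$ on
the codewords put
$$
\rho_\mu:=\sum_x\mu(x)\rho_x,\qquad
I(\mu,W):=S(\rho_\mu)-\sum_x\mu(x)S(\rho_x),\qquad
c(\mu):=\sum_x\mu(x)|x|.
$$
The notations $S(A)=-\Tr A\log A$ and $S(B\|A)=\Tr B(\log B-\log A)$ will be used
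for all positive semidefinite matrices, with $S(B\|A)=+\infty$ unless
$\supp B\le\supp A$. Hilbert spaces are finite dimensional. When $S(\sigma\|\rho)$
is finite,
\begin{equation}\label{defect}
\Delta(\mu,W):=c(\mu)S(\sigma\|\rho)-I(\mu,W)=S(\rho_\mu\|\rho^{\ot n})\ge0.
\end{equation}
Csisz\'ar, Hiai and Petz \cite{CHP} proved the conjecture of \cite{DFK} that
$\Delta\to0$ for the uniform distribution on the singletons. They extended this to
certain sets of codewords of bounded cost and, following Verd\'u \cite{Ve},
identified $S(\sigma\|\rho)$ as the capacity per unit cost. For later work on this
capacity see \cite{DPW,Ja}.

The bound (\ref{defect}) retains nothing of a code except its cost. We look instead
for a classical channel $V$ such that
\begin{equation}\label{dom}
I(\mu,W)\le I(\mu,V)\qquad\mbox{for all $n$ and all $\mu$.}
\end{equation}
Then every upper bound for the information carried by a code over $V$ applies to a
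receiver making collective measurements on the outputs of $W$.

Data processing gives (\ref{dom}) if $\rho$ and $\sigma$ can be prepared from the
output of $V$, but this is wasteful. The capacity per unit cost of such a $V$ is at
least the Belavkin--Staszewski relative entropy \cite{Ma}, and for two distinct
pure states $V$ must be noiseless. For classical $W$, (\ref{dom}) is the ``more
capable'' order of K\"orner and Marton \cite{KM}, and it follows from the case
$n=1$. That argument conditions on the values of the other outputs, which cannot be
done for quantum outputs. For this reason the quantum order is treated with
regularization or with a reference system \cite{HRF,Wa}. The same obstacle lies
behind the conjectures of Hirche and Reeb on information combining \cite{HR}.

In Section 2 we prove (\ref{dom}) for every $W$, with $V$ the Z-channel of the same
capacity per unit cost. In Section 3 we prove it for a class containing all
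channels with qubit outputs and all channels with a pure output, now with a $V$ for
which (\ref{dom}) is an equality when $n=1$. For this class, therefore, (\ref{dom})
is decided by a single letter. We have not been able to remove the restriction on
$W$ from this second result. Section 4 uses the first result to estimate $\Delta$
from both sides and to find the codes for which the limit relation holds.

\section{An analytic proof that the Z-channel is extremal}

A classical channel $V=(r,s)$ is a pair of bounded probability densities with
respect to a finite measure $m$. With integration in place of the trace,
$I(\mu,V)$ is Shannon's mutual information. The Z-channel $Z_q$ has two output
letters, with $r=(q,1-q)$ and $s=(1,0)$. In other words, the receiver sees
$x\cup\xi$, where the random set $\xi$ contains each position independently with
probability $q$. Its capacity per unit cost is $-\log q$.

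For $A,B\ge0$ let
$$
h(A,B):=S(A)+S(B)-S(A+B)=-S(A\|A+B)-S(B\|A+B).
$$
This function is nonnegative, continuous, homogeneous of degree one and additive
over direct sums. If $\Tr(A+B)=1$, it is the conditional entropy of a bit given a
quantum system.

\begin{lemma}\label{L:rep}
Assume that
\begin{equation}\label{side}
h(A\ot\rho,B\ot\sigma)\ge\int h(rA,sB)\,dm
\end{equation}
for all matrices $A,B\ge0$ of any size. Then {\rm(\ref{dom})} holds for $V=(r,s)$.
If $W$ is also classical, it is enough to assume {\rm(\ref{side})} for numbers
$A,B$.
\end{lemma}

\begin{proof}
We replace $W$ by $V$ at one position at a time. Before the replacement at position
$k$, the average output is $A\ot\rho+B\ot\sigma$. Here $A$ and $B$ act on the other
positions and collect the terms with $k\notin x$ and $k\in x$, respectively. Its
entropy is
$$
S(A)+S(B)+(\Tr A)S(\rho)+(\Tr B)S(\sigma)-h(A\ot\rho,B\ot\sigma).
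$$
The third and fourth terms are the contribution of position $k$ to
$\sum_x\mu(x)S(\rho_x)$. Hence the Holevo quantity depends on the channel at $k$
only through the last term. The matrices $A,B$ are functions of the classical
outputs at the other positions. Applying (\ref{side}) pointwise, we see that the
replacement does not decrease the Holevo quantity. If $W$ is classical, these
functions are scalar.
\end{proof}

For $A>0$ and $B\ge0$ set
\begin{equation}\label{Gdef}
\Gamma(A,B):=h(A,B)+S(B\|A)-\Tr B.
\end{equation}
With $f(z):=z-\log(1+z)$ we have
\begin{equation}\label{Gint}
\Gamma(A,B)=\int_0^\infty\Tr f\big(B^{1/2}(t+A)^{-1}B^{1/2}\big)\,dt.
\end{equation}
Indeed, the integrand is $\Tr B(t+A)^{-1}-\Tr[\log(t+A+B)-\log(t+A)]$. As
$T\to\infty$, the integrals of these two traces over $[0,T]$ are, up to $o(1)$,
$$
(\Tr B)\log T-\Tr B\log A\qquad\mbox{and}\qquad(\Tr B)(1+\log T)+S(A+B)-S(A).
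$$
Note that $f$ is convex and nonnegative, and that $f'(z)=1-(1+z)^{-1}$ is operator
monotone.

\begin{thm}\label{T:Z}
Let $\rho,\sigma$ be arbitrary density matrices and $q:=\exp(-S(\sigma\|\rho))$.
Then
\begin{equation}\label{Zside}
h(A\ot\rho,B\ot\sigma)\ge h(qA,B)\qquad(A,B\ge0).
\end{equation}
Consequently $I(\mu,W)\le I(\mu,Z_q)$ for all $n$ and all $\mu$.
\end{thm}

\begin{proof}
The second statement follows from the first by Lemma \ref{L:rep}, because
$h((1-q)A,0)=0$. The case $q=0$ is trivial, so after restriction to its support we
may take $\rho$ invertible. By continuity we may take $A$ invertible. Since
$S(B\ot\sigma\|A\ot\rho)=S(B\|qA)$, we have to show that
$\Gamma(A\ot\rho,B\ot\sigma)\ge\Gamma(qA,B)$.

Let $\sigma=\sum_js_j|e_j\>\<e_j|$ and $\rho=\sum_kr_k|e'_k\>\<e'_k|$ be spectral
decompositions, the terms with $s_j=0$ being omitted. Put
$$
w_{jk}:=|\<e_j,e'_k\>|^2,\qquad u_{jk}:=\log\frac{r_k}{qs_j},\qquad
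X_u(t):=B^{1/2}(t+e^uqA)^{-1}B^{1/2}.
$$
Then $\sum_kw_{jk}=1$, and the choice of $q$ means that
\begin{equation}\label{mean}
\sum_{j,k}s_jw_{jk}u_{jk}=0.
\end{equation}
Let $Y_j(t)$ be the diagonal block belonging to $e_j$ of the matrix
$$
Y(t):=(B\ot\sigma)^{1/2}(t+A\ot\rho)^{-1}(B\ot\sigma)^{1/2}.
$$
We have $Y_j(s_jt)=\sum_kw_{jk}X_{u_{jk}}(t)$. The convexity of $f$ gives
$\Tr f(Y(t))\ge\sum_j\Tr f(Y_j(t))$. Rescaling $t$ in the $j$th term, we get
$$
\Gamma(A\ot\rho,B\ot\sigma)\ge
\sum_js_j\int_0^\infty\Tr f\Big(\sum_kw_{jk}X_{u_{jk}}(t)\Big)\,dt.
$$
Klein's inequality $\Tr f(X)\ge\Tr f(X_0)+\Tr f'(X_0)(X-X_0)$ now yields
\begin{equation}\label{tangent}
\Gamma(A\ot\rho,B\ot\sigma)\ge\Gamma(qA,B)+\sum_{j,k}s_jw_{jk}K(u_{jk})-K(0),
\end{equation}
where
$$
K(u):=\int_0^\infty\Tr f'(X_0(t))X_u(t)\,dt.
$$
This integral is finite, since the integrand is bounded and is $O(t^{-2})$.

The matrix $X_0(t)$ decreases to $0$ as $t\to\infty$, and by operator monotonicity
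so does $f'(X_0(t))$. Thus $f'(X_0(t))=\int_t^\infty N(v)\,dv$ with $N(v)\ge0$, and
Fubini's theorem gives
$$
K(u)=\int_0^\infty\Tr B^{1/2}N(v)B^{1/2}\log\big(I+ve^{-u}(qA)^{-1}\big)\,dv.
$$
Evaluated in an eigenbasis of $A$, this is a positive combination of the convex
functions $u\mapsto\log(1+\gamma e^{-u})$, $\gamma>0$. So $K$ is convex. By
(\ref{mean}) and Jensen's inequality, the right-hand side of (\ref{tangent}) is at
least $\Gamma(qA,B)$.
\end{proof}

The Z-channel is itself a classical-quantum channel. Theorem \ref{T:Z} therefore
gives, for each code, the exact maximum of the Holevo quantity over all binary-input
channels with a prescribed capacity per unit cost.

\section{A classical channel with the same information per letter}

Let $\rho,\sigma\ge0$, not necessarily of trace one. A \emph{model} of this pair
consists of a finite measure $m$ and bounded functions $r,s\ge0$ such that
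\begin{equation}\label{model}
\Tr(a\rho+b\sigma)_+=\int(ar+bs)_+\,dm\qquad\mbox{for all real $a,b$,}
\end{equation}
where the subscript denotes the positive part. This classical pair underlies the
divergences of Hirche and Tomamichel \cite{HT}; see also \cite{He,LHC}. The next
lemma collects what we need from that circle of ideas. It rests on Frenkel's formula
\cite{Fr}: for $X,Y\ge0$,
\begin{equation}\label{Fr}
S(X\|Y)=\Tr(X-Y)+\int_{-\infty}^\infty\frac{\Tr((1-t)X+tY)_-}{|t|(t-1)^2}\,dt,
\end{equation}
where $C_-:=(-C)_+$.

\begin{lemma}\label{L:model}
Every pair has a model. If $\varphi$ is continuous and homogeneous of degree one on
$[0,\infty)^2$, then $\int\varphi(r,s)\,dm$ is independent of the model and
continuous in $(\rho,\sigma)$. Moreover,
\begin{equation}\label{same}
S(\sigma\|\rho)=\int s\log\frac sr\,dm,\qquad
h(a\rho,b\sigma)=\int h(ar,bs)\,dm\quad(a,b\ge0).
\end{equation}
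\end{lemma}

\begin{proof}
The function $G(u):=\Tr(\sigma-u(\rho+\sigma))_+$ is convex, affine for $u\le0$ and
zero for $u\ge1$. Hence $G(u)=\int(y-u)_+\,m_0(dy)$, where $m_0:=G''$ is a finite
measure on $[0,1]$. Take $r=1-y$ and $s=y$. Then (\ref{model}) holds for $a+b=1$.
It extends to all $a,b$ by homogeneity, continuity and $C_+-C_-=C$.

In any other model, the image of $(r+s)\,dm$ under $s/(r+s)$ gives the same function
$G$, so it equals $m_0$. This proves the independence. The functions $(y-u)_+$ span
a dense subspace of $C[0,1]$, so $m_0$ depends weakly continuously on the pair.
Finally, (\ref{same}) follows by applying (\ref{Fr}) both to matrices and to numbers
and using (\ref{model}).
\end{proof}

For density matrices, (\ref{same}) shows that $V=(r,s)$ is a classical channel with
$I(\mu,V)=I(\mu,W)$ when $n=1$. In particular, $V$ and $W$ have the same capacity
under every cost constraint. The model of a tensor product is in general not the
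product of the models, so this does not yet say anything about codes.

Call a pair \emph{simple} if, possibly after interchanging its members,
$$
\sigma=\lambda\rho+|v\>\<v|
$$
for a number $\lambda\ge0$ and a vector $v$. A pair with a pure member is simple.
Every pair of $2\times2$ density matrices is simple too: take the largest $\lambda$
with $\sigma\ge\lambda\rho$.

\begin{thm}\label{T:model}
Let the channel $W=(\rho,\sigma)$ be a simple pair or a direct sum of simple pairs,
and let $V$ be its model. Then
$$
I(\mu,W)\le I(\mu,V)\qquad\mbox{for all $n$ and all $\mu$,}
$$
with equality for product distributions. Moreover, a classical channel $U$ satisfies
$I(\mu,W)\le I(\mu,U)$ for all $n$ and $\mu$ if and only if it does so for $n=1$.
\end{thm}

The main step is the case of rank one. We need the rearrangement inequality of
Lorentz \cite{Lo}, see also \cite{Tc}. Let $\Phi$ be smooth on $[0,\infty)^N$ with
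$\partial_i\partial_j\Phi\ge0$ for $i\ne j$. Let $k_1,\dots,k_N$ be bounded
nonnegative functions on a measure space of finite mass $M$, and let $k_i^*$ be
their decreasing rearrangements on $(0,M)$. Then
\begin{equation}\label{Lor}
\int\Phi(k_1,\dots,k_N)\le\int_0^M\Phi(k_1^*(t),\dots,k_N^*(t))\,dt.
\end{equation}

\begin{lemma}\label{L:pure}
If $\rho\ge0$ and $\sigma=|v\>\<v|$, then {\rm(\ref{side})} holds for any model of
$(\rho,\sigma)$ and all $A,B\ge0$.
\end{lemma}

\begin{proof}
By continuity we may assume $A,\rho>0$. Then $\sigma\le L\rho$ for some $L$, and
(\ref{model}) gives $s\le Lr$ almost everywhere. We discard the set where $r=0$.
From (\ref{same}),
$$
S(B\ot\sigma\|A\ot\rho)=(\Tr\sigma)S(B\|A)+(\Tr B)S(\sigma\|\rho)
=\int S(sB\|rA)\,dm.
$$
In view of (\ref{Gdef}) it remains to prove
\begin{equation}\label{Gside}
\Gamma(A\ot\rho,B\ot\sigma)\ge\int\Gamma(rA,sB)\,dm.
\end{equation}

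Take $A=\Diag(a_1,\dots,a_N)$, let $b_i$ be the $i$th column of $B^{1/2}$, and define
$$
\Phi(z_1,\dots,z_N):=\Tr f\Big(\sum_iz_i|b_i\>\<b_i|\Big).
$$
With $R:=(I+\sum_iz_i|b_i\>\<b_i|)^{-1}$ we find
$$
\Phi\ge0,\qquad\partial_i\Phi=\<b_i,(I-R)b_i\>\ge0,\qquad
\partial_i\partial_j\Phi=|\<b_i,Rb_j\>|^2\ge0.
$$
By (\ref{Gint}), the two sides of (\ref{Gside}) are
$$
\int_0^\infty\Phi(g_1,\dots,g_N)\,dt\qquad\mbox{and}\qquad
\int\!\!\int_0^\infty\Phi(k_1,\dots,k_N)\,dt\,dm,
$$
where
$$
g_i(t):=\<v,(t+a_i\rho)^{-1}v\>,\qquad k_i:=\frac{s}{t+a_ir}\le\frac L{a_i}.
$$

We claim that $g_i$ is the decreasing rearrangement of $k_i$ with respect to
$dt\,dm$. Fix $z>0$. The inequality $g_i(t)\le z$ is equivalent to
$\sigma/z\le t+a_i\rho$. Since $\sigma$ has rank at most one, $\sigma/z-a_i\rho$ has
at most one positive eigenvalue. Therefore $\{t\ge0:g_i(t)>z\}$ is an interval
starting at $0$ whose length is
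$$
\Tr(\sigma/z-a_i\rho)_+=\int(s/z-a_ir)_+\,dm.
$$
The right-hand side is the measure of $\{k_i>z\}$, which proves the claim.

Now restrict the functions $k_i$ to $t\le T$. Their rearrangements are then at most
$g_i$. As $\Phi$ is nonnegative and increasing, (\ref{Lor}) gives
$$
\int\!\!\int_0^T\Phi(k_1,\dots,k_N)\,dt\,dm\le\int_0^\infty\Phi(g_1,\dots,g_N)\,dt.
$$
Letting $T\to\infty$, we obtain (\ref{Gside}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:model}]
We prove (\ref{side}) for every direct sum of simple pairs, normalized or not. The
disjoint union of models is a model of the direct sum, and both sides of
(\ref{side}) are additive. So we may assume $\sigma=\lambda\rho+\omega$ with
$\omega=|v\>\<v|$. If $(r,w)$ is a model of $(\rho,\omega)$, then $(r,s)$ with
$s=\lambda r+w$ is a model of $(\rho,\sigma)$. The identity
$$
h(X,Y+Z)=h(X+Y,Z)+h(X,Y)-h(Y,Z)
$$
gives
\begin{align*}
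h(A\ot\rho,B\ot\sigma)&=h((A+\lambda B)\ot\rho,B\ot\omega)
+(\Tr\rho)\,h(A,\lambda B)-(\Tr B)\,h(\lambda\rho,\omega),\\
h(rA,sB)&=h(r(A+\lambda B),wB)+r\,h(A,\lambda B)-(\Tr B)\,h(\lambda r,w).
\end{align*}
Integrate the second line. The first terms are compared by Lemma \ref{L:pure}, and
the other terms agree by Lemma \ref{L:model}. This proves (\ref{side}), and Lemma
\ref{L:rep} gives the inequality of the theorem. Equality for product distributions
follows from the case $n=1$ by additivity.

Suppose that $I(\mu,W)\le I(\mu,U)$ for $n=1$. Then the same holds with $V$ in place
of $W$. By homogeneity, this is the scalar case of (\ref{side}) for the two classical
channels $V$ and $U$. Lemma \ref{L:rep} yields $I(\mu,V)\le I(\mu,U)$ for all $n$,
which completes the proof.
\end{proof}

For two pure states whose squared overlap is $F\in(0,1)$, we have
$$
G(u)=\tfrac12\Big(1-2u+\sqrt{1-4Fu(1-u)}\,\Big)\qquad(0\le u\le1).
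$$
The model $V_F$ therefore has the densities $1-y$ and $y$ with respect to
$$
m_0=(1-F)(\delta_0+\delta_1)+\frac{2F(1-F)}{(1-4Fy(1-y))^{3/2}}\,dy.
$$
This covers, for instance, binary signalling with coherent states. By Uhlmann's
theorem, any two density matrices with $\|\rho^{1/2}\sigma^{1/2}\|_1^2=F$ are
marginals of such a pure pair. Thus $I(\mu,W)\le I(\mu,V_F)$ holds for every channel
of fidelity $F$, in any dimension.

We give two examples of the transfer of classical bounds. Let $H_2$ be the binary
entropy and $p*y:=p(1-y)+(1-p)y$. Wyner and Ziv \cite{WZ} proved that $H_2(p*y)$ is
a convex function of $H_2(p)$. Comparison with the chord gives
\begin{equation}\label{chord}
H_2(p*y)\le H_2(p)+H_2(y)-H_2(p)H_2(y)/\log2.
\end{equation}

First let $W$ be as in Theorem \ref{T:model}, and suppose that a unitary
interchanges $\rho$ and $\sigma$. Then $m_0$ is symmetric about $1/2$ and has mass
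$2$. The information in one letter with input probability $p$ is
$\frac12\int(H_2(p*y)-H_2(y))\,dm_0$. By (\ref{chord}) it is at most
$H_2(p)C/\log2$, where $C$ is its value at $p=1/2$, the capacity of $W$. Hence the
erasure channel of the same capacity may be taken as $U$, exactly as for classical
symmetric channels \cite{GNSW}. Explicitly,
$$
I(\mu,W)\le\bE_J\,H(x\cap J)\qquad\mbox{for all $n$ and $\mu$,}
$$
where $J$ contains each position independently with probability $C/\log2$ and
$H(x\cap J)$ is the Shannon entropy under $\mu$ for fixed $J$.

Next let two independent bits $X,X'$ have side information $R,R'$, described by
pairs $(A,B)$ and $(\rho,\sigma)$ with $\Tr(A+B)=\Tr(\rho+\sigma)=1$. The chain rule
gives
$$
H(X\oplus X'|RR')=H(X|R)+H(X'|R')-h(A\ot\rho,B\ot\sigma)-h(A\ot\sigma,B\ot\rho).
$$
Assume that $(\rho,\sigma)$ is a direct sum of simple pairs. By (\ref{side}),
replacing it by its model does not decrease the right-hand side. By (\ref{same}),
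replacing $(A,B)$ by its model afterwards changes nothing. Now (\ref{chord}) applies
to the two independent posterior probabilities, and we get
$$
H(X\oplus X'|RR')\le H(X|R)+H(X'|R')-H(X|R)H(X'|R')/\log2.
$$
This is the upper bound conjectured in \cite{HR}. It is obtained here when one of the
two pairs is a direct sum of simple pairs, for example a qubit pair, and the other is
arbitrary.

\section{The limit relation for arbitrary codewords}

For $\alpha\ge0$ and probability distributions $\mu,\nu$ on the codewords, define
$$
E_\alpha(\nu):=\sum_{x,y}\nu(x)\nu(y)(1+\alpha)^{|x\cap y|},\qquad
\Psi_\alpha(\mu):=\min_\nu\big\{2D(\mu\|\nu)+\log E_\alpha(\nu)\big\},
$$
where $D$ is the classical relative entropy. These quantities do not involve the
channel. In classical detection theory, bounds on $E_\alpha$ are the usual way to
show that a planted set cannot be detected \cite{ABDL,BP,EH}. The next theorem uses
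the overlaps in both directions.

\begin{thm}\label{T:two}
Let $\sigma\ne\rho$ be density matrices with $\supp\sigma\le\supp\rho$, and put
$$
a:=e^{S(\sigma\|\rho)}-1,\qquad b:=\Tr\sigma\rho^{-1/2}\sigma\rho^{-1/2}-1,
$$
the inverse being taken on the support. Then for all $n$ and $\mu$,
$$
\Psi_{a/2}(\mu)\le c(\mu)S(\sigma\|\rho)-I(\mu,W)\le\Psi_b(\mu).
$$
\end{thm}

For the Z-channel, $a=b$. The factor $1/2$ cannot be increased. To see this, take the
Z-channel, $n=1$ and $\mu(\{1\})=\eps\to0$. Then $\Delta\sim a\eps^2/2$. On the other
hand, a minimizing $\nu$ has $D(\mu\|\nu)=O(\eps^2)$, so $\nu(\{1\})\sim\eps$ and
$\Psi_\alpha(\mu)\sim\alpha\eps^2$.

The lower bound will follow from Theorem \ref{T:Z} and a reverse hypercontractive
inequality. Such inequalities go back to Borell \cite{Bo}; see also \cite{MOS}, and
\cite{LHV} for their use in converse theorems. Fix $0<q<1$ and let $q':=2q/(1+q)$.
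Let $\xi,\eta$ be independent random sets which contain each position independently
with probabilities $q$ and $q/(1+q)$, respectively. Then $\xi':=\xi\cup\eta$ contains
each position with probability $q'$. Write $T\varphi(z):=\bE\,\varphi(z\cup\eta)$.

\begin{lemma}\label{L:rev}
If $\varphi$ is a positive set function which increases under inclusion, then
$$
\bE\log T(\varphi^2)(\xi)\ge2\log\bE\,\varphi(\xi').
$$
\end{lemma}

\begin{proof}
For $n=1$ we may take $\varphi(\emptyset)=1$ and $\varphi(\{1\})=y\ge1$. The
difference of the two sides is
$$
2q\log y+(1-q)\log\frac{1+qy^2}{1+q}-2\log\frac{1-q+2qy}{1+q}.
$$
It vanishes at $y=1$, and its derivative is
$$
\frac{2q(1-q)(y-1)^2}{y(1+qy^2)(1-q+2qy)}\ge0.
$$

For the induction, let the index $1$ refer to the first position and the index $2$ to
all the others. The function $\psi:=(T_2(\varphi^2))^{1/2}$ increases in its first
variable. We use in turn the case $n=1$, the concavity of the geometric mean and the
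induction hypothesis:
\begin{align*}
\bE\log T(\varphi^2)(\xi)
&\ge2\,\bE_{\xi_2}\log\bE_{\xi_1'}\psi(\xi_1',\xi_2)\\
&\ge2\log\bE_{\xi_1'}\exp\big(\bE_{\xi_2}\log\psi(\xi_1',\xi_2)\big)
\ge2\log\bE\,\varphi(\xi').\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:two}]
Take $q=1/(1+a)$, so that $1/q'=1+a/2$. Theorem \ref{T:Z} gives
$\Delta(\mu,W)\ge\Delta(\mu,Z_q)$. The latter is the relative entropy of the law of
$x\cup\xi$, with $x$ distributed by $\mu$, with respect to the law of $\xi$.

Let $\nu$ minimize $2D(\mu\|\nu)+\log E_{a/2}(\nu)$ among the distributions on the
support of $\mu$. It is strictly positive there. Write $E:=E_{a/2}(\nu)$ and
$M(x):=\sum_y\nu(y)(q')^{-|x\cap y|}$. The Lagrange condition says that
$M(x)/E-\mu(x)/\nu(x)$ is constant on the support, and averaging with $\nu$ shows
that the constant is $0$. Hence
\begin{equation}\label{dual}
\Psi_{a/2}(\mu)\le2\sum_x\mu(x)\log M(x)-\log E.
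\end{equation}
The function $\varphi(z):=\sum_{y\subset z}\nu(y)(q')^{-|y|}$ is increasing, and
$$
\bE\,\varphi(x\cup\xi')=M(x),\qquad
\bE\,T(\varphi^2)(\xi)=\bE\,\varphi(\xi')^2=E.
$$
If $\mu(x)>0$, then $z\mapsto\varphi(x\cup z)$ is positive, so Lemma \ref{L:rev}
applies to it. Together with the Gibbs variational principle this gives
\begin{align*}
\Delta(\mu,Z_q)&\ge\sum_x\mu(x)\,\bE\log T(\varphi^2)(x\cup\xi)
-\log\bE\,T(\varphi^2)(\xi)\\
&\ge2\sum_x\mu(x)\log M(x)-\log E.
\end{align*}
By (\ref{dual}), the lower bound follows.

For the upper bound we may take $\rho$ invertible. Let $\omega,\omega',\tau$ be
density matrices, the last two invertible. The Gibbs variational principle and the
inequality $\Tr e^{X+Y}\le\Tr(e^{X/2}e^{Y/2})^2$ for Hermitian $X,Y$ \cite{Ar} give,
as in \cite{MO},
$$
S(\omega\|\tau)-2S(\omega\|\omega')\le\log\Tr e^{2\log\omega'-\log\tau}
\le\log\Tr(\omega'\tau^{-1/2})^2.
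$$
The inequality between the outer terms extends to singular $\omega'$. To see this,
apply it to $(1-\eps)\omega'+\eps\tau$ and use
$S(\omega\|(1-\eps)\omega'+\eps\tau)\le S(\omega\|\omega')-\log(1-\eps)$.

Now take $\omega=\rho_\mu$, $\omega'=\rho_\nu$ and $\tau=\rho^{\ot n}$, with $\nu$
arbitrary. The trace $\Tr\rho_x\tau^{-1/2}\rho_y\tau^{-1/2}$ is a product with the
factor $1+b$ at each position of $x\cap y$ and the factor $1$ elsewhere. So the
right-hand side is $\log E_b(\nu)$. Since $S(\rho_\mu\|\rho_\nu)\le D(\mu\|\nu)$,
minimizing over $\nu$ gives the upper bound.
\end{proof}

\begin{thm}\label{T:lim}
For each $n$ let $\mu_n$ be a distribution on the codewords of length $n$, and
consider the relation
\begin{equation}\label{lim}
c(\mu_n)S(\sigma\|\rho)-I(\mu_n,W)\to0\qquad(n\to\infty).
\end{equation}
\begin{itemize}
\item[\rm(a)] It holds for all pairs of density matrices with
$S(\sigma\|\rho)<\infty$ if and only if there are distributions $\nu_n$ such that
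$D(\mu_n\|\nu_n)\to0$ and $E_\alpha(\nu_n)\to1$ for every $\alpha>0$.
\item[\rm(b)] Suppose that $|x|\le\ell$ on the support of every $\mu_n$, and fix one
pair with $0<S(\sigma\|\rho)<\infty$. Then {\rm(\ref{lim})} holds if and only if two
independent codewords drawn from $\mu_n$ are disjoint with probability tending to $1$.
\end{itemize}
\end{thm}

\begin{proof}
(a) The parameter $a$ takes every positive value. So by Theorem \ref{T:two},
(\ref{lim}) holds for all pairs exactly when $\Psi_\alpha(\mu_n)\to0$ for all
$\alpha$. The stated condition clearly implies this. Conversely, choose
$\alpha_n\to\infty$ so slowly that $\Psi_{\alpha_n}(\mu_n)\to0$, and let $\nu_n$ be
the minimizers. They have the required properties, because $E_\alpha\ge1$ and
$E_\alpha$ increases with $\alpha$.

(b) Let $\pi(\nu)$ be the probability that two independent codewords drawn from $\nu$
intersect. If (\ref{lim}) holds, the minimizers $\nu_n$ for $\Psi_{a/2}(\mu_n)$
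satisfy $D(\mu_n\|\nu_n)\to0$ and
$$
\frac a2\,\pi(\nu_n)\le E_{a/2}(\nu_n)-1\to0.
$$
Pinsker's inequality then gives $\pi(\mu_n)\to0$. The converse follows from
$\Psi_b(\mu_n)\le\log E_b(\mu_n)\le(1+b)^\ell\pi(\mu_n)$.
\end{proof}

For finite nonzero relative entropy, part (b) replaces the counting hypothesis of
\cite[Theorem 3]{CHP} by a necessary and sufficient condition. Part (a) needs no
bound on the cost of the codewords.

\end{document}
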